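# Optimal Estimation under a Density Ratio Model with Auxiliary Samples of Size Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Related populations are often analyzed jointly through the semiparametric density ratio model (DRM). One auxiliary sample much larger than the target sample is known to give parametric efficiency for the target quantiles. In this article, we ask what happens when the auxiliary data are abundant but arrive in samples no larger than their own number of parameters. The leading case has $m$ auxiliary pairs, the quadratic basis function, and bounded tilting parameters. We determine the efficiency bound for every rate at which $m$ grows with the target sample size $n$. The bound is a staircase. For populations with normal-type tails, it is the parametric variance for the polynomial basis of degree $J$, where $J$ is the smallest integer $j\ge2$ such that $(\log m)^j/n\to\infty$. Thus polynomially many pairs give no gain over the empirical quantile, whereas parametric efficiency is attained once $\log m/\sqrt n\to\infty$. For populations with bounded support, the same result holds with $\log m/\log\log m$ in place of $\log m$. The gain disappears if the samples have size one or if, with bounded support, the tilting parameters are unrestricted.

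## 1 Introduction

Data on a population of interest often come with data on many related populations. A laboratory that tests one production batch thoroughly may, for example, hold duplicate measurements on many other batches. The density ratio model (DRM) of Anderson (1979) links such populations without giving any of them a parametric form. With the quadratic basis function, it relates the auxiliary distributions $G_k$ to an unspecified target distribution $G$ by
$$
dG_k(x)=\exp\{\alpha_k+\beta_{k1}x+\beta_{k2}x^2\}\,dG(x),\qquad k=1,\dots,m. \tag{1}
$$

Pooling the samples under a DRM improves quantile estimation (Zhang, 2000; Chen and Liu, 2013). Zhang and Chen (2023) identified the largest possible improvement. If one auxiliary sample is much larger than the target sample, a target quantile can be estimated as well as if the exponential family generated by $G$ were known. They also suggested studying a growing number of populations whose sample sizes all diverge.

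Their result raises a different question: how much can auxiliary samples help if they are numerous but each is too small to say anything about $G$? Every sample brings its own parameters, as in Neyman and Scott (1948). The standard remedy is to condition on the sufficient statistic (Andersen, 1970), which under (1) consists of the sum and the sum of squares. These two numbers determine a sample of size two up to order, so the conditional likelihood of a pair is constant. One might conclude that pairs are useless.

In this article, we show that this conclusion is right for polynomially many pairs and wrong in general, and we describe the whole transition. Suppose that $G$ has normal-type tails, the target sample has size $n$, and $\log m=n^\gamma$. The smallest asymptotic variance of a regular quantile estimator is then the parametric variance for the polynomial basis of degree
$$
J=\max\{2,\lfloor 1/\gamma\rfloor+1\}.
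$$
The pairs therefore reduce the infinite-dimensional model to a $J$-dimensional one, and remove a further dimension each time $\gamma$ passes one of $\dots,1/4,1/3,1/2$.

The closest studies all rely on large auxiliary samples. Besides Zhang and Chen (2023), Fithian and Wager (2015) use a large background sample to estimate a heavy tail. Chen (2026) compares weighting and full-likelihood methods when one auxiliary sample is massive, and Ma et al. (2026) treat entropic transport costs with a vanishing target fraction. Qiu et al. (2020) allow many populations, but learn the exponential family from those that are densely sampled. Identification without positive information is known in other short-panel models (Chamberlain, 2010). We are not aware of an earlier efficiency result for the design considered here.

Section 2 formulates the problem, and Section 3 introduces the parametric benchmarks. Section 4 constructs an estimator and gives a matching lower bound. Section 5 evaluates the bound for normal populations, Section 6 treats related designs, and Section 7 concludes. The proofs are in the Appendix.

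## 2 The research problem

We observe mutually independent samples
$$
X_1,\dots,X_n\overset{\text{i.i.d.}}\sim G,\qquad Y_{k1},Y_{k2}\overset{\text{i.i.d.}}\sim G_k,\quad k=1,\dots,m,
$$
from distributions satisfying (1). The vectors $\beta_k=(\beta_{k1},\beta_{k2})$ are unknown and may change with $n$, and the $\alpha_k$ are normalizing constants. The estimand is the $p$th quantile $\xi_p$ of $G$, where $0<p<1$. We write $\mathbb E$ for expectation under $G$ and assume the following.

- **(i)** As $n\to\infty$, $m=m_n\to\infty$. All $\beta_k$ lie in a known compact set $B\subset\mathbb R^2$ with nonempty interior.
- **(ii)** $\mathbb E\exp(\tau X^2)<\infty$ for some $\tau>\bar b:=\max\{0,\max_{b\in B}b_2\}$.
- **(iii)** $G$ has a density $g$ that is continuous and positive at $\xi_p$.

The exact positions of the transitions depend on the tails of $G$. We single out two types.

- **(N)** Normal-type tails: $g(x)\ge c\exp(-x^2/c)$ for some $c>0$ and all $x$.
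- **(S)** $G$ has bounded support.

As usual, we exclude superefficiency by requiring regularity. Call $G^{(n)}$ a *local sequence with score $s$* if $f_n=dG^{(n)}/dG$ satisfies
$$
\sup_x\frac{|\log f_n(x)|}{1+x^2}\to0,\qquad \sqrt n\,(f_n^{1/2}-1)\to s/2\quad\text{in }L^2(G).
$$
Let $\xi^{(n)}$ be the $p$th quantile of $G^{(n)}$. The density of $G^{(n)}$ is $g(\xi_p)+o(1)$ on shrinking neighbourhoods of $\xi_p$, so
$$
\sqrt n(\xi^{(n)}-\xi_p)\to\mathbb E[\psi s],\qquad \psi(x)=\frac{p-\mathbf 1(x\le\xi_p)}{g(\xi_p)}. \tag{2}
$$

**Definition 2.1.** An estimator $\hat\xi$ is *regular with limit $\mathcal L$* if $\sqrt n(\hat\xi-\xi^{(n)})$ converges in distribution to $\mathcal L$ whenever $G$ is replaced, in all the samples, by a local sequence $G^{(n)}$, and for every array of $\beta_k\in B$. The *efficiency bound* $V$ is the infimum of the variances of such limits.

Our problem is to find $V$ as a function of the sequence $m_n$.

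## 3 Estimation efficiency under parametric submodels

Let $\mathbf q_J(x)=(1,x,\dots,x^J)^\top$ and $\Omega_J=\mathbb E[\mathbf q_J\mathbf q_J^\top]$. The projection of $\psi$ on the polynomials of degree at most $J$, and its variance, are
$$
\psi_J=\mathbf q_J^\top\Omega_J^{-1}\mathbb E[\mathbf q_J\psi],\qquad \sigma_J^2=\mathbb E\psi_J^2 .
$$
By (2), $\sigma_J^2$ is the Cramér–Rao bound for $\xi_p$ in a submodel whose scores are the centred polynomials of degree at most $J$. When it is defined, the exponential family with carrier $G$ and basis $\mathbf q_J$ is such a submodel. In particular, $\sigma_2^2$ is the parametric variance attained by Zhang and Chen (2023) under (1).

Condition (ii) makes the polynomials dense in $L^2(G)$. Hence
$$
0<\sigma_2^2\le\sigma_3^2\le\cdots\ \uparrow\ \sigma_\infty^2:=\frac{p(1-p)}{g^2(\xi_p)}.
$$
The empirical quantile of the target sample is regular with limit $N(0,\sigma_\infty^2)$, so $V\le\sigma_\infty^2$.

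## 4 Estimation efficiency under the DRM

### 4.1 Information in the auxiliary pairs

Following Kiefer and Wolfowitz (1956), we summarize the incidental parameters by a mixing distribution. For a probability measure $\mu$ on $\mathbb R^2$, put
$$
L_\mu(x,y)=\int\exp\{b_1(x+y)+b_2(x^2+y^2)\}\,d\mu(b),\qquad
D_\mu(x,y)=\log\frac{L_\mu(x,y)^2}{L_\mu(x,x)L_\mu(y,y)}.
$$
The average of the distributions of the $m$ pairs is
$$
\kappa^2L_{\mu^*}(x,y)\,dG(x)\,dG(y), \tag{3}
$$
where $\kappa^2=m^{-1}\sum_ke^{2\alpha_k}$ and $\mu^*$ gives $\beta_k$ a mass proportional to $e^{2\alpha_k}$. The distribution $G$ cancels from cross ratios of (3), a cancellation also used by Liang and Qin (2000). Thus $D_{\mu^*}$ can be estimated directly. If another mixing distribution has the same cross ratios, the resulting ambiguity in $G$ is described by
$$
h(x)=\tfrac12\log\{L_\mu(x,x)/L_\nu(x,x)\}, \tag{4}
$$
where $\mu$ and $\nu$ are the two mixing distributions.

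The main idea is to evaluate $L_\mu$ at complex conjugate pairs $(z,\bar z)$. Such pairs are never observed, but their sufficient statistics are real, so $L_\mu(z,\bar z)>0$. If $D_\mu=D_\nu$, then $\log\{L_\mu(z,\bar z)/L_\nu(z,\bar z)\}$ is harmonic in the whole plane. Since $B$ is bounded, it grows at most quadratically, and Liouville's theorem makes $h$ a quadratic polynomial. This use of growth to force a polynomial exponent is in the spirit of Cramér (1936).

The next lemma is a quantitative version of this argument.

**Lemma 4.1.** *Fix $J\ge2$ and $c_1>0$. Let $(K,r)$ be either $(\log m,\ c_1\sqrt{\log m})$ or $(\log m/\log\log m,\ c_1)$, and let $I=[\xi_p-r,\xi_p+r]$. There are $c,C>0$ such that the following holds for all large $m$. If probability measures $\mu,\nu$ on $B$ satisfy $|D_\mu-D_\nu|\le m^{-1/13}$ on $I^2$, then for some polynomial $h_J$ of degree at most $J$, the function $h$ in (4) satisfies*
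$$
|h(x)-h_J(x)|\le CK^{-J/2}(1+|x|)^{J+1},\qquad |x|\le c\sqrt K .
$$

### 4.2 Quantile estimation under the DRM

Let $\eta=m^{-1/12}$, $u_i=i\eta$ and $I_i=[u_i,u_{i+1})$. Let $\hat P_{ij}$ be the proportion of pairs in $I_i\times I_j$, and put
$$
\mathcal S=\{(i,j):\ |u_i|,|u_j|\le\log m,\ \ \min(\hat P_{ij},\hat P_{ii},\hat P_{jj})\ge m^{-1/4}\}.
$$
First choose a probability measure $\hat\mu$ on $B$ that minimizes
$$
\max_{(i,j)\in\mathcal S}\Big|\log\frac{\hat P_{ij}^2}{\hat P_{ii}\hat P_{jj}}-D_\mu(u_i,u_j)\Big|, \tag{5}
$$
an empty maximum being zero. A minimizer exists by weak compactness. The choice is measurable because (5) depends on the data only through finitely many counts. Define
$$
\hat w_i=\{\hat P_{ii}/L_{\hat\mu}(u_i,u_i)\}^{1/2},\qquad |u_i|\le\log n .
$$

Lemma 4.1 suggests that these weights estimate $G$ up to a polynomial tilt of degree $J$. We estimate that tilt from the target sample by fitting an exponential family through the estimated carrier, as in Efron and Tibshirani (1996). Let $\hat\theta$ maximize
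$$
\ell(\theta)=n^{-1}\sum_{l=1}^n\theta^\top\mathbf q_J(X_l)-\sum_i\hat w_i\exp\{\theta^\top\mathbf q_J(u_i)\},
$$
and set
$$
\hat G(x)=\sum_{u_i\le x}\hat w_i\exp\{\hat\theta^\top\mathbf q_J(u_i)\},\qquad \hat\xi_{p,J}=\inf\{x:\hat G(x)\ge p\}.
$$
If $\ell$ has no unique maximizer, we use the empirical quantile.

**Theorem 4.2.** *Assume Conditions (i) to (iii), and fix $J\ge2$. Let $K=\log m/\log\log m$ or, if (N) holds, $K=\log m$. If $K^J/n\to\infty$, then $\hat\xi_{p,J}$ is regular with limit $N(0,\sigma_J^2)$.*

### 4.3 A lower bound under the DRM

The error $K^{-J/2}$ in Lemma 4.1 cannot be improved. A perturbation of $\log g$ by a small multiple of $K^{-(j-1)/2}x^j$ can be absorbed almost perfectly by the incidental parameters.

**Lemma 4.3.** *Fix $j\ge3$ and $\delta,A_0>0$. Let $(K,W)$ be either $(\log m,\ A_0\sqrt{\log m})$ or $(\log m/\log\log m,\ A_0)$, and suppose that $K^{j-1}=O(n)$. There is $t_0>0$ such that, for each $|t|\le t_0$ and all large $n$, there are a positive function $\phi$ on $[-W,W]$ and probability measures $\mu_0,\mu_1$ on $[0,\delta]^2$ satisfying*

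1. *$|\log\phi(x)|\le Cn^{-1/2}|x|^j$, and $\sqrt n\log\phi(x)\to tx^j$ pointwise;*
2. *$\phi(x)\phi(y)L_{\mu_1}(x,y)=L_{\mu_0}(x,y)\{1+O(m^{-3})\}$ uniformly on $[-W,W]^2$.*

The target sample alone must therefore estimate such a perturbation, which gives the lower bound.

**Theorem 4.4.** *Assume Conditions (i) to (iii). Let $K=\log m$ or, if (S) holds, $K=\log m/\log\log m$. Then $V\ge\sigma_2^2$. Moreover, $V\ge\sigma_J^2$ for every $J\ge3$ such that $\liminf K^{J-1}/n<\infty$.*

### 4.4 The efficiency bound

The conditions in Theorems 4.2 and 4.4 are complementary. Together with Section 3, they give our main result.

**Theorem 4.5.** *Assume Conditions (i) to (iii) and either (N) or (S). Let $K=\log m$ under (N) and $K=\log m/\log\log m$ under (S). For every sequence $m_n\to\infty$,*
$$
V=\sigma_{J^*}^2,\qquad J^*=\min\{j\ge2:\ K^j/n\to\infty\},
$$
*where $\min\emptyset=\infty$. The bound is attained by $\hat\xi_{p,J^*}$ if $J^*<\infty$, and by the empirical quantile otherwise.*

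The same two theorems give the following consequences. The second needs neither (N) nor (S).

**Corollary 4.1.** *Assume Conditions (i) to (iii).*

1. *Suppose that $\sigma_3^2>\sigma_2^2$. Under (N), parametric efficiency is attainable if and only if $\log m/\sqrt n\to\infty$. Under (S), it is attainable if and only if $\log m/(\sqrt n\log n)\to\infty$.*
2. *Suppose that $\log m=n^{\gamma+o(1)}$. If $\gamma=0$, then $V=\sigma_\infty^2$. If $\gamma>0$ and $1/\gamma$ is not an integer, then $V=\sigma_J^2$ with $J=\max\{2,\lceil1/\gamma\rceil\}$.*

## 5 Efficiency of quantile estimation when $G$ is normal

As an illustration, let $G=N(0,1)$ and $B\subset\{b:b_2<1/2\}$. All populations are then normal, although the estimator does not use this fact. Let $H_j$ be the monic Hermite polynomials. Since $\mathbb EH_j^2=j!$ and $\mathbb E[\psi H_j]=H_{j-1}(\xi_p)$,
$$
\sigma_J^2=\sum_{j=1}^J\frac{H_{j-1}(\xi_p)^2}{j!}=1+\frac{\xi_p^2}{2}+\frac{(\xi_p^2-1)^2}{6}+\cdots .
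$$
In particular, $\sigma_3^2>\sigma_2^2$ unless $|\xi_p|=1$. Table 1 evaluates this formula.

**Table 1.** The efficiency bound $V$ when $G=N(0,1)$ and $\log m\sim n^\gamma$. The last column is for $\log m=n^{o(1)}$.

| $\gamma$ | $>1/2$ | $(1/3,1/2]$ | $(1/4,1/3]$ | $(1/5,1/4]$ | $(1/6,1/5]$ | $0$ |
|---|---|---|---|---|---|---|
| $J^*$ | 2 | 3 | 4 | 5 | 6 | $\infty$ |
| $p=0.01$ | 3.71 | 6.95 | 8.26 | 8.26 | 8.99 | 13.94 |
| $p=0.05$ | 2.35 | 2.84 | 2.85 | 3.14 | 3.22 | 4.47 |
| $p=0.50$ | 1.00 | 1.17 | 1.17 | 1.24 | 1.24 | 1.57 |

For comparison, with one auxiliary sample of size $kn$ from $G$, Corollary 5.1 of Zhang and Chen (2023) gives the variance $(\sigma_\infty^2+k\sigma_2^2)/(k+1)$. That variance moves continuously between the same two endpoints. With pairs, the bound takes only the values $\sigma_J^2$.

## 6 Efficiency under related designs

The next theorem shows that the second observation and the boundedness of $B$ are both needed. It also shows that two observations per sample suffice however many parameters each sample has. Definition 2.1 is adapted to each design in the obvious way.

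**Theorem 6.1.** *Assume Conditions (i) to (iii), modified as indicated.*

1. *If the auxiliary samples have size one, then $V=\sigma_\infty^2$ for every sequence $m_n$.*
2. *If they have size two, (S) holds and $B=\mathbb R^2$, then $V=\sigma_\infty^2$ for every sequence $m_n$.*
3. *Suppose that (S) holds, the DRM has basis $\mathbf q_d$, and $B\subset\mathbb R^d$ is compact with nonempty interior. Let the auxiliary samples have size $n_0$, where $2\le n_0\le d$. Then $V=\sigma_\infty^2$ if $\log m=n^{o(1)}$, and $V=\sigma_d^2$ if $\log m/(n^{d/2}\log n)\to\infty$.*

## 7 Conclusions and discussion

Auxiliary pairs have a constant conditional likelihood under the quadratic DRM, yet enough of them are as good as knowing the exponential family. We have determined how many are enough, and the exact efficiency available from any smaller number.

These numbers are enormous. Our estimator establishes attainability and is not proposed for routine use, so we report no simulations. The practical message is the lower bound. No polynomial number of pairs improves on the empirical quantile to first order, so a large total auxiliary sample size does not by itself justify the parametric variance.

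For bases of degree $d\ge3$, Theorem 6.1 locates the transition only roughly. We have not determined its steps, nor treated non-polynomial bases such as $(1,x,\log x)^\top$.

## Appendix

Throughout, $c$ and $C$ denote positive constants that may change from line to line, and statements are for all sufficiently large $n$ and $m$.

### A.1 Proof of Lemma 4.1

This lemma says that nearly equal cross ratios force $h$ to be nearly a polynomial.

*Proof.* Translating both arguments by $\xi_p$ turns $L_\mu$ into a constant multiple of a function of the same form, with $B$ replaced by a fixed linear image. The constant does not affect $D_\mu$ and only adds a constant to $h$. We may therefore assume that $\xi_p=0$.

**Step 1: a small entire function.** Define
$$
N=(L_\mu L_\nu)^2\,\partial_x\partial_y\log(L_\mu/L_\nu).
$$
This is a polynomial in $L_\mu$, $L_\nu$ and their derivatives, so it is entire on $\mathbb C^2$. There is $A\ge1$, depending only on $B$, such that for all $\rho\ge1$:

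- $|N(z,w)|\le e^{A\rho^2}$ when $|z|,|w|\le60\rho$;
- $e^{-A\rho^2}\le(L_\mu L_\nu)^2\le e^{A\rho^2}$ on $[-\rho,\rho]^2$ and at the points $(z,\bar z)$ with $|z|\le\rho$.

Let $f=D_\mu-D_\nu$, so that $\partial_x\partial_yf=2\,\partial_x\partial_y\log(L_\mu/L_\nu)$. On $I^2$, a derivative of $L_\mu$ of order $l\le3$ is at most $C(1+r)^lL_\mu$ in absolute value, and likewise for $\nu$. The third derivatives of $f$ are therefore at most $C(1+r)^3$. Compare $\partial_x\partial_yf$ with a mixed difference quotient with steps $\pm m^{-1/39}$, choosing the signs to stay in $I^2$. This gives
$$
|\partial_x\partial_yf|\le4m^{-1/13+2/39}+C(1+r)^3m^{-1/39}\le m^{-1/40}\quad\text{on }I^2. \tag{6}
$$

**Step 2: extrapolation.** We use polynomial truncation, a standard method of stable analytic continuation (see Demanet and Townsend, 2019). Let $\rho=\varepsilon\sqrt K$, where $0<\varepsilon\le c_1$ is chosen below. Put $r'=\min(r,\rho)$ and $M=\lceil5A\rho^2\rceil$. Let $N_M$ be the Taylor polynomial of $N$ at the origin of total degree $M$. Cauchy's inequalities on complex lines through the origin give
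$$
|N-N_M|\le e^{A\rho^2}\{s/(60\rho)\}^M\quad\text{when }|z|,|w|\le s\le\rho. \tag{7}
$$
By (6) and (7),
$$
|N_M|\le e^{A\rho^2}\big[m^{-1/40}+\{r'/(60\rho)\}^M\big]\quad\text{on }[-r',r']^2 .
$$

A univariate polynomial of degree at most $M$ that is bounded by 1 on $[-r',r']$ is bounded by $(2M)^M/M!\le(2e)^M$ on the disc $|z|\le r'$. This follows from Lagrange interpolation at $M+1$ equally spaced points. Applying this in each variable costs a factor $(2e)^{2M}\le30^M$. Passing from the polydisc of radius $r'$ to that of radius $\rho$ costs a further factor $(\rho/r')^M$, by the maximum principle on complex lines. Using (7) again,
$$
|N(z,w)|\le e^{A\rho^2}\big[(30\rho/r')^Mm^{-1/40}+2^{-M}+60^{-M}\big],\qquad |z|,|w|\le\rho .
$$

For the first choice of $(K,r)$ we have $r'=\rho$. For the second we have $\log(60\rho/r')\le\log\log m$. In both cases $M\log(60\rho/r')\le C\varepsilon^2\log m$, with $C$ independent of $\varepsilon$. Choose $\varepsilon$ so small that $(60\rho/r')^M\le m^{1/40}$. Then
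$$
|N(z,w)|\le3e^{A\rho^2}2^{-M}\le3e^{-2A\rho^2},\qquad |z|,|w|\le\rho. \tag{8}
$$

**Step 3: conjugate pairs.** For $z=u+iv$,
$$
L_\mu(z,\bar z)=\int\exp\{2b_1u+2b_2(u^2-v^2)\}\,d\mu(b)>0. \tag{9}
$$
Let $U(z)=\frac12\log\{L_\mu(z,\bar z)/L_\nu(z,\bar z)\}$, which equals $h$ on the real line. Since $\Delta=4\partial_z\partial_{\bar z}$, (8) gives
$$
|\Delta U|=2|N|/(L_\mu L_\nu)^2\le6e^{-A\rho^2},\qquad |z|\le\rho .
$$
Let $U_0(z)=(2\pi)^{-1}\int_{|\zeta|\le\rho}\log|z-\zeta|\,\Delta U(\zeta)\,d\zeta$, the integral being with respect to area. Then
$$
|U_0|+|\nabla U_0|\le C\rho^3e^{-A\rho^2},\qquad |z|\le\rho. \tag{10}
$$
The function $H=U-U_0$ is harmonic in $|z|<\rho$ and invariant under conjugation. Hence $H=\operatorname{Re}\sum_{j\ge0}a_jz^j$ with real $a_j$.

Consider the vector field $\mathcal X=v\partial_u+u\partial_v$. It annihilates $u^2-v^2$ and sends $u$ to $v$, so (9) gives $|\mathcal XU|\le C|v|$. With $s=\rho/2$, it follows from (10) that $|\mathcal XH|\le Cs$ on $|z|=s$. Direct calculation gives
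$$
\mathcal XH(se^{i\vartheta})=-\sum_{j\ge1}ja_js^j\sin\{(j-2)\vartheta\}.
$$
Taking Fourier coefficients, we find that $|ja_js^j|\le Cs$ for $j\ge4$ and $|3a_3s^3-a_1s|\le Cs$. Also $|a_1|=|\partial_uH(0)|\le C$ by (9) and (10). Therefore
$$
|a_j|\le Cs^{1-j}\qquad\text{for all }j\ge3 .
$$
Put $h_J(x)=\sum_{j\le J}a_jx^j$. For real $|x|\le s/2$,
$$
|h(x)-h_J(x)|\le Cs^{-J}|x|^{J+1}+C\rho^3e^{-A\rho^2}.
$$
Since $\rho=2s=\varepsilon\sqrt K$, the lemma follows. ∎

### A.2 Proof of Theorem 4.2

This theorem says that $\hat\xi_{p,J}$ attains the variance $\sigma_J^2$.

*Proof.* Fix a local sequence $G^{(n)}$ and an array of $\beta_k\in B$, and define $\kappa$ and $\mu^*$ as in (3) with base $G^{(n)}$. By Condition (ii), $\kappa$ is bounded away from zero and infinity. The $G^{(n)}$ have uniformly sub-Gaussian tails, and their moments converge to those of $G$. Since $\log m\ge n^{1/J}$, any quantity of the form $m^{-c}\exp(C\log^2n)$ is smaller than every power of $n$.

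**Step 1: the cross ratios.** Let $P_{ij}$ be the expectation of $\hat P_{ij}$, and let $\gamma_i=G^{(n)}(I_i)$. We have $|\partial_x\log L_\mu(x,y)|\le C(1+|x|)$ for every $\mu$ on $B$. Hence, for $|u_i|,|u_j|\le\log m$,
$$
P_{ij}=\kappa^2\gamma_i\gamma_jL_{\mu^*}(u_i,u_j)\{1+O(\eta\log m)\}. \tag{11}
$$
By Hoeffding's inequality, with probability tending to one, $|\hat P_{ij}-P_{ij}|\le m^{-1/3}$ for all these cells. We work on this event.

Every proportion appearing in (5) then has relative error $O(m^{-1/12})$. By (11), the criterion (5) is $O(\eta\log m)$ at $\mu^*$, and hence also at $\hat\mu$. Thus
$$
|D_{\hat\mu}-D_{\mu^*}|(u_i,u_j)\le C\eta\log m,\qquad (i,j)\in\mathcal S .
$$

Take $I$ as in Lemma 4.1. If $c_1$ is small enough, then $P_{ij}\ge\eta^2m^{-1/24}=m^{-5/24}$ whenever $I_i$ and $I_j$ meet $I$. This follows from (11), with (N) when $K=\log m$ and with Condition (iii) otherwise. All such $(i,j)$ belong to $\mathcal S$. The derivative bound above now gives $|D_{\hat\mu}-D_{\mu^*}|\le C\eta\log m\le m^{-1/13}$ on $I^2$. Lemma 4.1 therefore applies with $\mu=\mu^*$ and $\nu=\hat\mu$.

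**Step 2: the weights.** Let $|u_i|\le\log n$, which is within the range of Lemma 4.1. There, $|h_J(u_i)|$ and $|\log L_{\hat\mu}(u_i,u_i)|$ are at most $C\log^2n$. Define $w_i=\hat w_i\exp\{-h_J(u_i)\}/\kappa$. Since $|\hat P_{ii}^{1/2}-P_{ii}^{1/2}|\le m^{-1/6}$, (11) gives
$$
w_i=\gamma_i\exp\{h(u_i)-h_J(u_i)\}\{1+O(\eta\log m)\}+O\big(m^{-1/6}e^{C\log^2n}\big).
$$
There are $O(m^{1/12}\log n)$ weights, and $K^{-J/2}=o(n^{-1/2})$. So Lemma 4.1 yields $\sum_i(1+|u_i|)^l|w_i-\gamma_i|=o(n^{-1/2})$ for each fixed $l$. The errors from rounding to the grid and truncating at $\pm\log n$ are also $o(n^{-1/2})$. Consequently,
$$
\sum_{u_i\le x}w_iu_i^l=\int_{-\infty}^xy^l\,dG^{(n)}(y)+o(n^{-1/2}). \tag{12}
$$
This holds for $x=\infty$, and uniformly for $x$ in a neighbourhood of $\xi_p$ on which $g$ is bounded.

**Step 3: the tilt.** Replacing $\hat w_i$ by $w_i$ translates $\hat\theta$ and leaves $\hat G$ unchanged, because $h_J$ has degree at most $J$. We make this replacement. Let
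$$
Z_n=n^{-1}\sum_l\mathbf q_J(X_l)-\int\mathbf q_J\,dG^{(n)}.
$$
By (12), $\nabla\ell(0)=Z_n+o(n^{-1/2})=O_p(n^{-1/2})$. On $\|\theta\|\le n^{-1/3}$ we have $\max_i|\theta^\top\mathbf q_J(u_i)|\to0$, so $\nabla^2\ell\to-\Omega_J$ uniformly there. By concavity, with probability tending to one $\ell$ has a unique maximizer, and
$$
\hat\theta=\Omega_J^{-1}Z_n+o_p(n^{-1/2}).
$$

Fix $t$ and let $x_n=\xi^{(n)}+tn^{-1/2}$. Expanding the exponential in $\hat G$ and using (12),
$$
\hat G(x_n)=G^{(n)}(x_n)+Z_n^\top\Omega_J^{-1}\mathbb E[\mathbf q_J\mathbf 1(X\le\xi_p)]+o_p(n^{-1/2}).
$$
The projection of $\mathbf 1(x\le\xi_p)$ on the span of $\mathbf q_J$ is $p-g(\xi_p)\psi_J$. Hence
$$
\sqrt n\{\hat G(x_n)-p\}=g(\xi_p)(t-T_n)+o_p(1),\qquad T_n=n^{-1/2}\sum_l\Big\{\psi_J(X_l)-\int\psi_J\,dG^{(n)}\Big\}.
$$
By Lyapunov's theorem, $T_n$ converges in distribution to $N(0,\sigma_J^2)$. Since $\hat\xi_{p,J}\le x_n$ if and only if $\hat G(x_n)\ge p$, we conclude that $P\{\sqrt n(\hat\xi_{p,J}-\xi^{(n)})\le t\}\to\Phi(t/\sigma_J)$. ∎

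### A.3 Proof of Lemma 4.3

This lemma hides a perturbation in the direction $x^j$ inside the mixing distribution.

*Proof.* The case $t=0$ is trivial, so let $t\ne0$. Put $\lambda=A_1n^{1/(2j-2)}$ and $a=\lambda^2/(2j^2)$. Since $K^{j-1}=O(n)$, we can choose the constant $A_1$ so that
$$
a\ge\max(100A_0^2,\ 16/\delta)\,K. \tag{13}
$$
In particular, $2W^2\le a/2$ and $jW\le\lambda/2$. Write $s=x+y$ and $w=x^2+y^2$, where $|x|,|y|\le W$.

**Step 1: absorbing one linear factor.** Let $\zeta\ge\sqrt{2a}$ and $\omega=(\zeta^2-a)^{1/2}\ge\sqrt a$. Then
$$
2(\zeta-x)(\zeta-y)=(s-\zeta)^2+\omega^2+(a-w).
$$
Define
$$
F(s)=\int_0^{\pi/\omega}e^{(s-\zeta)b}\sin(\omega b)\,db=\frac{\omega\{1+e^{(s-\zeta)\pi/\omega}\}}{(s-\zeta)^2+\omega^2}.
$$
Combining the two identities gives
$$
2(\zeta-x)(\zeta-y)\,\frac{F(s)}{a-w}=\frac{\omega\{1+e^{(s-\zeta)\pi/\omega}\}}{a-w}+F(s). \tag{14}
$$
Since $(a-w)^{-1}=\int_0^\infty e^{(w-a)b}\,db$, both $F(s)/(a-w)$ and the right side of (14) are Laplace transforms of finite positive measures on $[0,\pi/\sqrt a]\times[0,\infty)$. Normalizing at $x=y=0$ gives probability measures $\nu_\zeta$ and $\nu_\zeta^+$ with
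$$
(1-x/\zeta)(1-y/\zeta)\,L_{\nu_\zeta}=L_{\nu_\zeta^+}. \tag{15}
$$
Each is a finite mixture of product measures whose second factor is either the point mass at zero or the exponential distribution with rate $a$.

**Step 2: isolating the power $x^j$.** Let $R=\lfloor|t|A_1^{j-1}\lambda/(j-1)!\rfloor$, and put
$$
e_i=\operatorname{sgn}(t)(-1)^{j-i+1}\binom jiR,\qquad \phi(x)=\prod_{i=1}^j(1-ix/\lambda)^{e_i}.
$$
The sum $\sum_i(-1)^{j-i}\binom jii^l$ is zero for $1\le l<j$ and is $j!$ for $l=j$. Expanding the logarithms gives, for $|x|\le\lambda/(2j)$,
$$
\log\phi(x)=\operatorname{sgn}(t)\,R\,\big\{(j-1)!\,(x/\lambda)^j+O(|x/\lambda|^{j+1})\big\}.
$$
Since $R(j-1)!/\lambda^j\sim|t|n^{-1/2}$, this proves the first conclusion.

Let $\tilde\mu_1$ be the convolution, over $i=1,\dots,j$, of $|e_i|$ copies of $\nu_{\lambda/i}$ when $e_i>0$ and $|e_i|$ copies of $\nu^+_{\lambda/i}$ when $e_i<0$. Define $\tilde\mu_0$ in the same way with $\nu$ and $\nu^+$ interchanged. By (15),
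$$
\phi(x)\phi(y)L_{\tilde\mu_1}(x,y)=L_{\tilde\mu_0}(x,y). \tag{16}
$$
Each convolution has fewer than $2^jR$ factors. Its first coordinate is therefore between $0$ and $2^jR\pi/\sqrt a\le C|t|$, where $C$ does not depend on $t$. We choose $t_0=\delta/C$.

**Step 3: bounding the second coordinate.** We match moments by Gaussian quadrature, a familiar device for mixtures (see Wu and Yang, 2020). Each $\tilde\mu_i$ is a finite mixture of product measures. The second factor of each component is the law of a gamma variable $Y$ with rate $a$ and integer shape $l\le2^jR=O(\sqrt a)$, where $l=0$ means $Y=0$.

Let $M=\lfloor\delta a/5\rfloor$, so that $M\ge\delta a/8$. For $l\ge1$, the $M$-point Gauss–Laguerre rule gives a positive discrete variable $Y'$ with the same first $2M-1$ moments as $Y$. The values of $aY'$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal entries $2i+l$, $0\le i<M$, and off-diagonal entries $\{i(i+l-1)\}^{1/2}$, $1\le i<M$ (Golub and Welsch, 1969). Its row sums are at most $4M+2l$. Hence $Y'\le(4M+2l)/a\le\delta$. Replacing $Y$ by $Y'$ in every component gives probability measures $\mu_0,\mu_1$ on $[0,\delta]^2$.

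The power series of $Ee^{wY}$ and $Ee^{wY'}$ have nonnegative coefficients and agree below order $2M$. At $w=a/2$ their values are at most $\max(2^l,e^{\delta a/2})\le e^{4M}$. Thus, for $0\le w\le2W^2$,
$$
|Ee^{wY}-Ee^{wY'}|\le(2w/a)^{2M}e^{4M}\le(30W^2/a)^{2M}.
$$
By (13), $2M\ge4K$. Also $30W^2/a\le e^{-1}$ for the first choice of $(K,W)$, and $30W^2/a\le1/K$ for the second. The bound is therefore at most $e^{-4K}$ or $K^{-4K}$, respectively, and in each case this is at most $m^{-3}$.

Since $Ee^{wY}\ge1$, the bound is also a relative error. Hence $L_{\mu_i}=L_{\tilde\mu_i}\{1+O(m^{-3})\}$, and (16) gives the second conclusion. ∎

### A.4 Proof of Theorem 4.4

This theorem converts hidden perturbations into a variance bound. We first give a version of the usual two-point argument.

**Lemma A.1.** *Let $s\in L^2(G)$ be nonzero. Suppose that for each small $t>0$ there are a local sequence $G^{(n)}$ with score $ts$ and distributions $\Pi_0,\Pi_1$ on $B$, depending on $n$, with the following property. The law of one auxiliary sample with base $G$ and $\beta\sim\Pi_0$, and its law with base $G^{(n)}$ and $\beta\sim\Pi_1$, are at total variation distance $o(1/m)$ along a subsequence. Then $V\ge(\mathbb E[\psi s])^2/\mathbb Es^2$.*

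*Proof.* Let $\hat\xi$ be regular with a limit $\mathcal L$ of finite variance. The convergence in Definition 2.1 holds for every array, so it is uniform over arrays. It therefore persists when the $\beta_k$ are drawn independently from $\Pi_0$ or $\Pi_1$.

Along the subsequence, the two laws of the full auxiliary data are at distance $o(1)$. We may thus give these data the same law under both hypotheses. The log likelihood ratio $\Lambda_n$ is then that of the target sample. Under $G$, it converges in distribution to $N(-v/2,v)$ with $v=t^2\mathbb Es^2$ (van der Vaart, 1998, Lemma 25.14).

Along a further subsequence, $(\sqrt n(\hat\xi-\xi_p),\Lambda_n)$ converges under $G$ to some $(T,\Lambda)$ with $T\sim\mathcal L$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit of $\sqrt n(\hat\xi-\xi_p)$ under $G^{(n)}$ is the law of $T$ reweighted by $e^\Lambda$. By regularity and (2), it is also the law of $T+t\,\mathbb E[\psi s]$. Comparing means gives $\operatorname{Cov}(T,e^\Lambda)=t\,\mathbb E[\psi s]$. By the Cauchy–Schwarz inequality,
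$$
\operatorname{Var}(T)\ge t^2(\mathbb E[\psi s])^2/(e^v-1).
$$
Now let $t\to0$. ∎

We construct the distributions $\Pi_i$ by reweighting. Let the base be proportional to $\phi\,dG$, let $\mu$ be a finite measure on $B$, and put $Z(b)=\int e^{b_1x+b_2x^2}\phi\,dG$. If $\beta$ is drawn from $d\Pi\propto Z^{n_0}d\mu$, an auxiliary sample of size $n_0$ has density, with respect to $G^{n_0}$, proportional to
$$
\prod_{i=1}^{n_0}\phi(x_i)\int\exp\Big\{b_1\sum_ix_i+b_2\sum_ix_i^2\Big\}\,d\mu(b). \tag{17}
$$

*Proof of Theorem 4.4.* Fix $J\ge2$. If $J\ge3$, work along a subsequence on which $K^{J-1}=O(n)$. Let $\tau'=(\tau+\bar b)/2$. If $K=\log m$, take $A_0^2=2/(\tau-\tau')$. Otherwise take $A_0$ so that $[-A_0,A_0]$ contains the support of $G$. Choose $\beta^\circ$ and $\delta>0$ with $\beta^\circ+[-J\delta,J\delta]^2\subset B$.

Write $\psi_J(x)=\sum_{j\le J}v_jx^j$, and let $t>0$ be small. For $j=3,\dots,J$, apply Lemma 4.3 with $tv_j$ in place of $t$ to obtain $\phi_j,\mu_{0j},\mu_{1j}$. Extend $\phi_j$ by 1 outside $[-W,W]$, and put
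$$
\phi(x)=\exp\{tn^{-1/2}(v_1x+v_2x^2)\}\prod_{j=3}^J\phi_j(x).
$$
Let $\mu_0$ be the convolution of the $\mu_{0j}$, translated by $\beta^\circ$. Let $\mu_1$ be the convolution of the $\mu_{1j}$, translated by $\beta^\circ-tn^{-1/2}(v_1,v_2)$. For $J=2$ these are point masses. Both measures are supported in $B$. The functions $F_0=L_{\mu_0}$ and $F_1(x,y)=\phi(x)\phi(y)L_{\mu_1}(x,y)$ satisfy
$$
F_1=F_0\{1+O(m^{-3})\}\quad\text{on }[-W,W]^2. \tag{18}
$$

Let $dG^{(n)}\propto\phi\,dG$. Since $n^{-1/2}W^{j-2}=O(K^{-1/2})$ for $3\le j\le J$, we have $|\log\phi(x)|\le o(1)(1+x^2)$. Also $\sqrt n\,|\log\phi(x)|\le C(1+|x|^J)$. By Condition (ii) and dominated convergence, $G^{(n)}$ is local with score $t\psi_J$. For $n$ outside the subsequence, we complete the sequence with $\phi(x)=\exp\{tn^{-1/2}\psi_J(x)\mathbf 1(|x|\le\log n)\}$.

Both $F_0$ and $F_1$ are at most $C\exp\{\tau'(x^2+y^2)\}$. If $K=\log m$, their integrals with respect to $G^2$ outside $[-W,W]^2$ are therefore $O(e^{-(\tau-\tau')W^2})=O(m^{-2})$. In the other case these integrals vanish. Moreover, $\int F_0\,dG^2\ge c$. By (18), the distributions with densities proportional to $F_0$ and $F_1$ are at total variation distance $O(m^{-2})$.

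By (17), Lemma A.1 applies with $s=\psi_J$. Since $\mathbb E[\psi\psi_J]=\mathbb E\psi_J^2=\sigma_J^2$, it gives $V\ge\sigma_J^2$. ∎

### A.5 Proof of Theorem 6.1

This theorem treats single observations, unrestricted parameters and higher degrees. Lemma A.1 and the reweighting (17) apply to each of these designs.

*Proof of part 1.* Fix $J$ and a small $b>0$. Put $s_b(x)=\psi_J\{2b^{-1}\tanh(bx/2)\}$ and $\phi=1+tn^{-1/2}s_b$. Since $s_b$ is bounded, $dG^{(n)}\propto\phi\,dG$ is local with score $t(s_b-\mathbb Es_b)$.

For large $n$, both $(1+e^{bx})^J$ and $\phi(x)(1+e^{bx})^J$ are polynomials of degree $J$ in $e^{bx}$ with positive coefficients. They are thus the transforms of positive measures $\mu_1$ and $\mu_0$ on $[0,Jb]\times\{0\}$. After a common translation into $B$, (17) gives identical laws for an auxiliary observation under the two hypotheses. Apply Lemma A.1 and let $b\to0$. By dominated convergence $s_b\to\psi_J$ in $L^2(G)$, so $V\ge\sigma_J^2$ for every $J$.

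*Proof of part 2.* Follow the proof of Theorem 4.4 with $W=A_0$, but use the measures $\tilde\mu_0,\tilde\mu_1$ of Section A.3, with $A_1=1$. For large $n$, (16) holds exactly on the support of $G^2$, whatever $m$ is. The two auxiliary laws coincide, so $V\ge\sigma_J^2$ for every $J$.

*Proof of part 3.* Suppose first that $\log m=n^{o(1)}$. Fix $J$, and let $\phi=1+tn^{-1/2}\psi_J$ on the support of $G$. Let $T=(\sum_ix_i,\dots,\sum_ix_i^d)^\top$. Since $n_0\le d$, Newton's identities give
$$
\prod_{i=1}^{n_0}\phi(x_i)=1+n^{-1/2}Q_n(T),
$$
where $Q_n$ is a polynomial of degree at most $dJ$ with bounded coefficients. Let $\lambda=n^{1/(4dJ)}$, let $\beta^\circ$ be interior to $B$, and put
$$
f_1(b)=\prod_{l=1}^d\frac{\lambda}{\pi}\operatorname{sech}\{\lambda(b_l-\beta_l^\circ)\},\qquad f_0=f_1+n^{-1/2}Q_n(-\partial)f_1 .
$$
A derivative of $f_1$ of order $l\le dJ$ is at most $C\lambda^lf_1$ in absolute value, so $0\le f_0\le2f_1$. Integration by parts gives
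$$
\int e^{b^\top T}f_0\,db=\prod_i\phi(x_i)\int e^{b^\top T}f_1\,db .
$$
Since $T$ is bounded, both integrals are bounded away from zero, and restricting them to $B$ changes them by $O(e^{-c\lambda})=o(1/m)$. Lemma A.1 gives $V\ge\sigma_J^2$ for every $J$.

Suppose next that $\log m/(n^{d/2}\log n)\to\infty$. Then $K=\log m/\log\log m$ satisfies $K^{-1/d}=o(n^{-1/2})$. The bound $V\ge\sigma_d^2$ follows by translating point masses, as in the case $J=2$ of Theorem 4.4. For the reverse bound, keep two observations from each sample. Use the estimator of Section 4.2 with $J=d$, where now $L_\mu(x,y)=\int\exp\{\sum_{l=1}^db_l(x^l+y^l)\}\,d\mu(b)$.

In Section A.1, take $r=c_1$ and $\rho^d=\varepsilon^2K$, and replace $A\rho^2$ by $A\rho^d$ throughout. We still have $L_\mu(z,\bar z)>0$, and the argument through (10) is unchanged. Instead of using $\mathcal X$, note that $|H|\le Cs^d$ on $|z|=s=\rho/2$. Taking Fourier coefficients gives $|a_j|\le Cs^{d-j}$, so $|h-h_d|\le CK^{-1/d}$ on bounded sets. Under (S), only cells in a fixed bounded set contain observations. Section A.2 therefore applies with $K^{-1/d}$ in place of $K^{-J/2}$, and the estimator is regular with limit $N(0,\sigma_d^2)$. ∎
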